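# Enforcing Data-Dependent Constraints Is as Easy as Auditing Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained under fairness or other data-dependent constraints should still satisfy them on new examples. Cotter et al. showed that a separate validation set can ensure this at a cost independent of the model class, but linear in the number of constraints. We determine which constraint families admit such guarantees, and at what price.

For a family of VC-type dimension $d$, auditing one fixed classifier takes order $d/\epsilon^2$ examples. We show that, for any fixed label set, $\tilde O(d/\epsilon^2)$ labeled and polynomially many unlabeled examples suffice to *enforce* the constraints around a black-box trainer. If the constraints do not involve labels, then $O(d/\epsilon^2)$ examples suffice, with no feasibility margin. Both rates are optimal, the first up to logarithms.

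Our classifiers choose which model to apply after seeing the input, and this is necessary. The mixtures returned by two-player methods admit a model-independent guarantee if and only if the family has finite Littlestone dimension, which rules out statistical parity at all score thresholds.

## 1 Introduction

Requirements such as statistical parity, calibration or a cap on churn concern a data distribution, but a learner can impose them only on a sample. *Checking* them is comparatively easy. For example, $O(1/\epsilon^2)$ fresh examples reveal, to within $\epsilon$, whether a given risk score treats two groups alike at every decision threshold, however the score was built. Are that many also enough to *produce* such a score?

We study this question for the general problem
$$\min_\pi\; L_0(\pi)\quad\text{s.t.}\quad L_i(\pi)\le 0\ \text{ for all } i\in[m], \tag{1}$$
where $L_i(\pi)=\mathbb E_{x\sim\mathcal D}\,\ell_i(x;\pi)$. The losses need not be convex, and both the model class $\Theta$ and the number of constraints $m$ may be arbitrarily large. Appendix A gives examples.

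The usual approach is a game on the Lagrangian $L_\lambda=\sum_{i=0}^m\lambda_iL_i$. One player trains models, the other chooses multipliers, and the output is a random mixture of the trained models. Cotter et al. (2018) gave the second player its own validation set. They proved that $\tilde O(m/\epsilon^2)$ validation examples suffice whatever the complexity of $\Theta$, provided that the training generalization error is smaller than a feasibility margin. Their guiding intuition was that the relevant quantity should be an effective complexity of the multipliers.

We identify this quantity, and find that it depends on the form of the output. For mixtures, a model-independent bound exists exactly when the constraints are learnable *online*. If the choice of model may depend on the input, then one exists exactly when a fixed classifier can be audited, and the numbers of labeled examples needed for enforcing and auditing agree up to logarithms.

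Two ideas give the positive results. The first is to insert the test point into a random half of the validation set, and to impose the constraints there. After averaging over halves, the in-sample violation is *equal* to a hold-out estimate. The second handles the unknown test label. We fit a label model against a chain of logarithmically many validation sets, each of which repairs the overfitting of the previous one.

Section 3 gives definitions, Section 4 the two algorithms, and Section 5 the lower bounds and the resulting characterization.

## 2 Related Work

Most generalization bounds for constrained learning use uniform convergence over the model class (Agarwal et al., 2018; Kearns et al., 2018; Chamon and Ribeiro, 2020; Rahimi et al., 2026). Woodworth et al. (2017) avoided this for equalized odds by fitting a small correction on a second sample. Model-independent guarantees also exist for other particular criteria (Hou and Zhang, 2024), including parity of real-valued scores through quantile matching (Chzhen et al., 2020). These corrections rely on the form of the constraint or the loss.

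Our primary baseline is Cotter et al. (2018), which covers general constraints. Standard online-to-batch arguments improve its factor $m$ to $\ln m$, or to the Littlestone dimension. We record this stronger baseline in Appendix C. It gives no uniform bound for thresholds or halfspaces, which Lagrangian methods handle by discretizing the predictions (Agarwal et al., 2019). Our lower bound shows that the dependence on the discretization cannot be removed. The characterization resembles the one for private learning (Alon et al., 2019), although the proof is different.

Several of our tools have precedents. Inserting the test point is the idea behind full conformal prediction (Vovk et al., 2005) and replica–surrogate matching (Hartline et al., 2011). On its own, it gives guarantees only on average over the sample (Bian and Barber, 2023). Aden-Ali et al. (2023) obtain high-probability bounds from leave-one-out bounds using martingales, which here would bring back the Littlestone dimension. We instead average hold-out estimates, as in Blum et al. (1999). Our treatment of the multipliers is a stability argument for subsampling, in the spirit of Soloff et al. (2024).

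Solving a constrained problem under a learned label model follows Hu et al. (2023), and correcting that model against tests follows Dwork et al. (2021). Reusing data for such corrections goes back to private multiplicative weights (Hardt and Rothblum, 2010), whose standard analysis costs $\epsilon^{-3}$ examples (Bassily et al., 2016). Gribelyuk et al. (2026) address the optimal accuracy dependence for general adaptive queries. Our chain is a separate, self-contained construction that uses unlabeled data. It combines description-length counting (Dwork et al., 2015) with an offset inequality (Liang et al., 2015).

## 3 Background & Definitions

An example $x=(u,y)\in\mathcal X=\mathcal U\times\mathcal Y$ consists of features $u$, which are visible at prediction time, and a label $y$, which is not. Predictions lie in $\mathcal A$, and $\Theta$ is a set of maps $\mathcal U\to\mathcal A$. The losses satisfy $\ell_0(x,a)\in[0,1]$ and $\ell_i(x,a)\in[-1,1]$. The constraints are *label-free* if $\ell_1,\dots,\ell_m$ do not depend on $y$.

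All sets are finite, so that minima are attained and the minimax theorem applies. Of their sizes, only $K=|\mathcal Y|$ enters our upper bounds.

A stochastic classifier $\pi$ maps features to distributions on $\mathcal A$, and $\ell_i(x;\pi)$ is its expected loss on $x$. We write $L=(L_0,\dots,L_m)$, and $\hat L^B$ for the average over a sample $B$.

**Definition 1.** A *mixture* draws $\theta$ from a fixed distribution on $\Theta$ and predicts $\theta(u)$. A *routed classifier* may let this distribution depend on $u$. Equivalently, $\pi(u)$ is any distribution on $\mathcal A(u)=\{\theta(u):\theta\in\Theta\}$.

We assume that a feasible mixture exists, and write $\mathrm{OPT}$ for the least objective value of one. The problem has *margin* $\gamma>0$ if some mixture has $L_i\le-\gamma$ for all $i\in[m]$. Let $\Lambda$ be the simplex on $\{0,\dots,m\}$.

**Definition 2.** A *$\rho$-trainer* is a map $\mathcal O:\Lambda\to\Theta$, fixed independently of the validation data, such that $L_\lambda(\mathcal O(\lambda))\le\min_\theta L_\lambda(\theta)+\rho$ for all $\lambda$. When $\rho\le\gamma$, an *$\epsilon$-solution* is a classifier with
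$$\max_{i\in[m]}L_i(\pi)\le\epsilon,\qquad L_0(\pi)\le \mathrm{OPT}+2\rho/\gamma+\epsilon .$$

This is the form of guarantee proved by Cotter et al.: the trainer's error affects the objective, but not the violation. Their oracle is a trainer, with $\rho$ equal to its optimization error plus twice its training generalization error. Definition 2 itself assumes no uniform convergence.

### 3.1 Generalization

We measure the complexity of the constraints without reference to $\Theta$.

**Definition 3.** With $\sigma_j$ independent uniform signs, the *audit complexity* is
$$\mathfrak R_k=\max_{(x_1,a_1),\dots,(x_k,a_k)}\mathbb E_\sigma\max_{i\in[m]}\Big|\frac1k\sum_{j=1}^k\sigma_j\ell_i(x_j,a_j)\Big| .$$
The constraints have *dimension* $d\ge1$ if, for every distribution on $\mathcal X\times\mathcal A$ and every $\tau\in(0,1]$, some $(2/\tau)^d$ or fewer constraint losses approximate all the others to within $\tau$ in mean absolute difference.

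By symmetrization, $k$ examples estimate all constraints of a *fixed* classifier with expected maximum error at most $2\mathfrak R_k$. Dudley's entropy bound gives $\mathfrak R_k=O(\sqrt{d/k})$. One may always take $d=\log_2(2m)$, but structured families do much better.

**Definition 4.** Let $\mathcal H$ be a possibly infinite class of functions $\mathcal Z\to\{0,1\}$. An *$\mathcal H$-problem* is one whose constraint losses are
$$\pm\, c(x,a)\,h(z(x,a))-\kappa,\qquad h\in\mathcal H,$$
for a known weight $c(x,a)\in[-\frac12,\frac12]$, outcome map $z(x,a)\in\mathcal Z$ and slack $\kappa\in[0,\frac12]$.

Each such problem has finitely many distinct constraints. Their dimension is $O(1+\mathrm{VC}(\mathcal H))$ by the packing bound of Haussler (1995).

## 4 Algorithms

Section 4.1 treats label-free constraints, for which the algorithm is simple and needs no margin. Section 4.2 treats arbitrary constraints with a black-box trainer. Table 1 compares the results. We count examples and trainer calls, and make no claim about running time.

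**Table 1.** Validation examples needed for violation $\epsilon$, at fixed confidence and fixed $K$.

| Method | Constraints | Output | Validation examples | Assuming |
|---|---|---|---|---|
| Cotter et al. | any | mixture | $\tilde O(m/\epsilon^2)$ | $\rho\lesssim\gamma$ |
| Appendix C | any | mixture | $\tilde O(\ln m/\epsilon^2)$ | $\rho\le\gamma$ |
| Theorem 1 | label-free | routed | $O(d/\epsilon^2)$ unlabeled | feasibility only |
| Theorem 2 | any | routed | $\tilde O(d/\epsilon^2)$ labeled, $\tilde O(d/\epsilon^4)$ unlabeled | $\rho\le\gamma$ |
| Theorem 3 | either | any | $\Omega(d/\epsilon^2)$ | even if $\rho=0$ |
| Theorem 4 | label-free | mixture | unbounded at $d=O(1)$ | any $\rho>0$ |

### 4.1 Insertion-based Algorithm

Call a multiset of $k$ feature vectors a *block*.

**Definition 5.** Fix a rule assigning a classifier $\pi_B$ to every block $B$, and a sample of $2k-1$ feature vectors. On input $u$, the *half-sample classifier* $\bar\pi$ draws a uniformly random subset $T$ of $k-1$ sample points, forms the block $B=T+u$, and applies $\pi_B$ to $u$.

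The rule cannot tell which member of the block is the test point. It may therefore overfit the block as badly as it likes, because the test point is overfit in the same way.

> **Algorithm 1.** Input: $k$ labeled training examples, $2k-1$ unlabeled validation examples, and a slack $\xi$.
>
> 1. For a block $B$, let $\pi_B$ minimize the training objective among mixtures with $\max_{i\in[m]}\hat L_i^B\le\xi$.
> 2. If no such mixture exists, let $\pi_B$ be a mixture minimizing $\max_{i\in[m]}\hat L_i^B$.
> 3. Return the half-sample classifier $\bar\pi$ of the validation set.

Each prediction solves one constrained empirical problem. Let $G_k=\mathbb E\max_\theta|\hat L_0^B(\theta)-L_0(\theta)|$ be the generalization error of the objective on $k$ i.i.d. examples.

**Theorem 1.** *Suppose that the constraints are label-free. Given $\delta\in(0,1/5]$, let $\zeta=2\sqrt{\ln(1/\delta)/k}$ and $\xi=2\mathfrak R_k+\zeta$. With probability at least $1-2\delta$, the result of Algorithm 1 satisfies both of the following.*

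**Optimality:** $\;L_0(\bar\pi)\le\mathrm{OPT}+3G_k+4\zeta+\delta$.

**Feasibility:** $\;\max_{i\in[m]}L_i(\bar\pi)\le6\mathfrak R_k+3\zeta$.

*Proof.* In Appendix B.1.

The feasibility bound is three times the usual confidence bound for an audit. It holds for equality constraints, and for model classes so large that $G_k$ is vacuous.

### 4.2 Trainer-based Algorithm

When the constraints involve the label, the test point cannot be inserted directly. We therefore maintain a label model $q(y\mid u)$ and work with the label-free losses
$$\ell^q_i(u,a)=\sum_y q(y\mid u)\,\ell_i((u,y),a),$$
whose expectations we write as $L^q$. We also maintain a target objective value $\alpha$, and set $b=(\alpha,0,\dots,0)$.

For each block $B$, fix an equilibrium $(\pi_B,\lambda_B)$ of the zero-sum game
$$\min_{\pi\text{ routed}}\ \max_{\lambda\in\Lambda}\ \frac1k\sum_{u\in B}\langle\lambda,\ell^q(u;\pi)-b\rangle . \tag{2}$$
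The *half-sample equilibrium* of $2k-1$ feature vectors is the pair $(\bar\pi,\bar\lambda)$. Here $\bar\pi$ is as in Definition 5, and $\bar\lambda$ averages $\lambda_B$ over all $k$-subsets of the sample.

If $\bar\pi$ misses its targets under $q$, then $\bar\lambda$ is an approximate certificate that every classifier does. We hand this certificate to the trainer. If the trainer refutes it, then its answer exposes an error in $q$. Otherwise the target $\alpha$ was too low.

Correcting $q$ takes about $1/\epsilon^2$ rounds, so fresh labels in each round would cost $d/\epsilon^4$. Instead, we split the labeled data into parts $S_1,\dots,S_J$ and keep functions $f_0,\dots,f_J:\mathcal X\to\mathbb R$. Let $\psi$ clip its argument to $[-1,1]$, and take $q(y\mid u)\propto e^{f_0(u,y)}$. For a *test* $w:\mathcal X\to[-1,1]$, we form $J+1$ estimates of $\mathbb E_{\mathcal D}w$:
$$e_0(w)=\mathbb E_u\sum_y q(y\mid u)\,w(u,y),\qquad e_j(w)=\hat{\mathbb E}_{S_j}\big[(1+\psi(f_j))\,w\big]+\mathbb E_u\sum_y\psi(f_j)\,w .$$
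Whenever two neighboring estimates disagree, we move them toward each other. The number of disagreements permitted by the analysis halves at each link. The last set therefore never influences the run, and remains a true hold-out set.

> **Algorithm 2.** Input: a trainer $\mathcal O$, labeled sets $S_1,\dots,S_J$, and parameters $\tau,k,M,R$ (set in Appendix B.2).
>
> Initialize $f_0=\dots=f_J=0$ and $\alpha=0$. For at most $R$ rounds:
>
> 1. Compute the half-sample equilibrium $(\bar\pi,\bar\lambda)$ of $2k-1$ fresh unlabeled examples. Let $\theta=\mathcal O(\bar\lambda)$.
> 2. Draw $k$ more unlabeled examples. Use their average in place of $\mathbb E_u$ in lines 3–6.
> 3. The tests of this round are $\pm\ell_i(\cdot;\bar\pi)$ and $\pm\ell_i(\cdot;\theta)$, for $0\le i\le m$. List at most $M$ of them, closed under negation, so that every test is within $\tau$ of a listed one in the distance $\mathbb E_u\sum_y|w-w'|$.
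> 4. If $e_j(w)-e_{j-1}(w)>3\tau$ for some $j\in[J]$ and listed $w$, take the first such pair. Add $\tau w/(3K)$ to $f_{j-1}$, and subtract $\tau w/(6K)$ from $f_j$.
> 5. Otherwise, if $\langle\bar\lambda,L^q(\theta)-b\rangle>\epsilon/4$, increase $\alpha$ by $\epsilon/4$.
> 6. Otherwise, if $\max_{0\le i\le m}(L_i^q(\bar\pi)-b_i)\le\epsilon/2$, return $\bar\pi$.

**Theorem 2.** *Suppose that the constraints have dimension $d$, that $K\ge2$, and that $\mathcal O$ is a $\rho$-trainer with $\rho\le\gamma$. For any $\epsilon,\delta\in(0,1/2]$, the following hold.*

**Optimality and Feasibility:** *With probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-solution.*

**Sample size:** *The number of labeled examples is*
$$O\!\left(\frac{K\,(d+\ln(1/\delta))}{\epsilon^2}\,\ln^4\frac K\epsilon\right).$$
*The algorithm also uses $\tilde O(K^3d/\epsilon^4)$ unlabeled examples and $\tilde O(K/\epsilon^2)$ trainer calls, where $\tilde O$ hides powers of $\ln(K/(\epsilon\delta))$.*

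*Proof.* In Appendix B.2.

The algorithm needs to know neither $\rho$ nor $\gamma$, and its number of trainer calls depends on neither $m$ nor $d$. If the sets $\mathcal A(u)$ are unknown, one may use all of $\mathcal A$ instead, with the same proof. We do not know whether the extra unlabeled examples are necessary.

## 5 Lower Bounds

Our first lower bound shows that the audit rate cannot be beaten for any class $\mathcal H$.

**Theorem 3.** *There is a universal $c_0>0$ with the following property. Suppose that $\mathcal H$ shatters $v\ge1$ points, and let $\kappa\in(0,\frac12]$. There is an $\mathcal H$-problem with binary labels, a known feature distribution, margin $\kappa$ and a $0$-trainer, on which every algorithm using $n$ labeled examples has worst-case expected violation at least*
$$c_0\min\{1,\sqrt{v/n}\}-\kappa .$$
*The same bound holds for a label-free $\mathcal H$-problem with an unknown feature distribution and $n$ examples in total.*

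*Proof.* In Appendix B.3.

The second concerns mixtures. A *parity problem* has two equally likely groups $g=\pm1$, visible in the features, with $c=g/2$ and $z=a$. The *disparity* of a classifier is
$$\max_{h\in\mathcal H}\big|\Pr[h(a)=1\mid g=1]-\Pr[h(a)=1\mid g=-1]\big| .$$
Its largest constraint value is a quarter of its disparity, minus $\kappa$.

**Theorem 4.** *Suppose that $\mathcal H$ has infinite Littlestone dimension. For every $n\ge1$ and $\eta\in(0,1]$, there are a parity problem, a map $\mathcal O$ and a family of distributions such that:*

1. *Under each distribution, $\mathcal O$ is a $3\eta$-trainer, and some model in $\Theta$ has disparity zero.*
2. *Every algorithm that sees $n$ examples, calls $\mathcal O$ freely and returns a mixture has expected disparity at least $1-3\eta$ under one of the distributions.*

*When $\mathcal H$ is the class of thresholds, the problem has $\ln\ln m=O(n\ln(2/\eta))$.*

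*Proof.* In Appendix B.3.

Thus a mixture can be almost maximally unfair, although a perfectly fair model exists and the trainer is almost exact. With $m$ threshold constraints, mixtures need $\Omega(\ln\ln m)$ examples, while Algorithm 1 needs $O(1/\epsilon^2)$ for every $m$.

Call $\mathcal H$ *enforceable* if, for all $\epsilon,\delta,K$, a single finite number of examples (labeled and unlabeled together) suffices to find an $\epsilon$-solution with probability $1-\delta$. This number must work for every $\mathcal H$-problem with at most $K$ labels, and every distribution and trainer with $\rho\le\gamma$.

**Corollary 1.** *A class $\mathcal H$ is enforceable by routed classifiers if and only if its VC dimension is finite. It is enforceable by mixtures if and only if its Littlestone dimension is finite.*

*Proof.* Sufficiency follows from Theorem 2 and from Theorem 5 in Appendix C. For necessity, note that enforceability gives expected violation at most $\epsilon+\delta$. If the VC dimension is infinite, Theorem 3 with $v\ge n$ and $\kappa=\min\{c_0,1\}/2$ keeps the violation at least $c_0/2$ for every $n$. If the Littlestone dimension is infinite, Theorem 4 with $\kappa=1/8$ and $\eta=1/24$ has $\rho\le\gamma=1/8$, and keeps the violation of mixtures at least $3/32$. ∎

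Some dependence on $K$ is also necessary. Move the features of Theorem 4 into the label, and let a prediction name a model. Every stochastic classifier is then a mixture, so the lower bound applies to all of them.

## Appendix A Examples of Constraints

### A.1 Parity for Every Downstream Decision

Consider a parity problem in which $a$ is a score and $\mathcal H$ consists of thresholds. The constraints bound the Kolmogorov–Smirnov distance between the two groups' scores. The VC dimension is one, and the Littlestone dimension is infinite.

If $a\in\mathbb R^p$ is a representation and $\mathcal H$ consists of halfspaces, then the constraints say that every linear classifier built on the representation is nearly fair, and $d=O(p)$. Both families are label-free.

### A.2 Equal Opportunity and Calibration

Keep the thresholds, but take $c$ proportional to $g\,\mathbf 1\{y=1\}/\Pr[g,\,y=1]$, with these probabilities treated as known. This gives equal opportunity at every threshold.

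For calibration, take $y\in\{0,1\}$, $a\in[0,1]$, $c=(y-a)/2$ and $z=(u,a)$. Let each $h$ indicate that $u$ lies in a given subgroup and $a$ in a given interval. If the subgroups have VC dimension $v\ge1$, then $d=O(v)$. These two families depend on the label, and Theorem 2 applies to both.

## Appendix B Proofs

Let $V$ be the convex hull of the vectors $\pm(\ell_0(x,a),\dots,\ell_m(x,a))$, and put $\mathfrak R_k^+=\mathfrak R_k+k^{-1/2}$. By convexity and the symmetry of the signs,
$$\mathbb E_\sigma\Big\|\frac1k\sum_j\sigma_jv_j\Big\|_\infty\le\mathfrak R_k^+\qquad\text{for all }v_1,\dots,v_k\in V. \tag{3}$$
By symmetrization, the average of $k$ i.i.d. vectors in $V$ has expected $\infty$-norm distance at most $2\mathfrak R_k^+$ from its mean. If coordinate $0$ is dropped, both statements hold with $\mathfrak R_k$.

Call a random variable $Z$ *$\mu$-concentrated* if $\mathbb Ee^{sZ}\le e^{s\mu+s^2/(2k)}$ for all $s\ge0$.

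**Lemma 1.**

1. *A function of $k$ independent variables with bounded differences $2/k$ and mean at most $\mu$ is $\mu$-concentrated.*
2. *An average of $\mu$-concentrated variables is $\mu$-concentrated, however dependent they are.*
3. *A $\mu$-concentrated variable exceeds $\mu+t$ with probability at most $e^{-kt^2/2}$.*

*Proof.* These are, respectively, the moment form of McDiarmid's inequality, Jensen's inequality and Chernoff's bound. ∎

Now take $2k-1$ i.i.d. examples, including their possibly unobserved labels. Let $\mathbb E_T$ and $\mathbb E_B$ average over index sets of sizes $k-1$ and $k$. Define $\pi^T(u)=\pi_{T+u}(u)$, so that $\bar\pi=\mathbb E_T\pi^T$. The classifier $\pi^T$ is independent of the $k$ examples in the complement $T^c$.

**Lemma 2.** *For any loss, with population and empirical averages $L$ and $\hat L$,*
$$L(\bar\pi)=\mathbb E_B\,\hat L^B(\pi_B)+\mathbb E_T\big[L(\pi^T)-\hat L^{T^c}(\pi^T)\big].$$

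*Proof.* Draw $T$ uniformly, and then $j$ uniformly from $T^c$. The set $B=T\cup\{j\}$ is uniform, $j$ is uniform in $B$, and $\pi^T(u_j)=\pi_B(u_j)$. Averaging the loss on $x_j$ in these two ways gives $\mathbb E_T\hat L^{T^c}(\pi^T)=\mathbb E_B\hat L^B(\pi_B)$. Finally, $L(\bar\pi)=\mathbb E_TL(\pi^T)$. ∎

### B.1 Algorithm 1

*Proof of Theorem 1.* Let $\pi^*$ be an optimal feasible mixture. Define
$$Z_B=\max_{i\in[m]}|\hat L_i^B(\pi^*)-L_i(\pi^*)|,\qquad Y_B=\max_\theta|\hat L_0^B(\theta)-L_0(\theta)|,$$
and define $Y_{\rm tr}$ in the same way on the training set.

The mixture $\pi^*$ has empirical violation at most $Z_B$ on $B$. In particular, it is a candidate in line 1 whenever $Z_B\le\xi$. Hence
$$\max_{i\in[m]}\hat L_i^B(\pi_B)\le\xi+Z_B,\qquad \hat L_0^B(\pi_B)\le\mathrm{OPT}+2Y_{\rm tr}+Y_B+\mathbf 1\{Z_B>\xi\}. \tag{4}$$

Apply Lemma 1, conditioning on the examples in $T$ for the terms that involve $\pi^T$. This shows that:

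- $\mathbb E_BZ_B$ and $\mathbb E_T\max_{i\in[m]}|L_i(\pi^T)-\hat L_i^{T^c}(\pi^T)|$ are $2\mathfrak R_k$-concentrated;
- $\mathbb E_BY_B$ and $Y_{\rm tr}$ are $G_k$-concentrated;
- $\mathbb E_T[L_0(\pi^T)-\hat L_0^{T^c}(\pi^T)]$ is $0$-concentrated.

Each of these five variables exceeds its level by more than $\zeta$ with probability at most $\delta^2$. Likewise, $\Pr[Z_B>\xi]\le\delta^2$ for each $B$. By Markov's inequality, $\mathbb E_B\mathbf 1\{Z_B>\xi\}\le\delta$ except with probability $\delta$.

The total failure probability is at most $\delta+5\delta^2\le2\delta$. Otherwise, substituting (4) into Lemma 2 bounds the violation by $3\xi$, and the objective by $\mathrm{OPT}+3(G_k+\zeta)+\delta+\zeta$. ∎

### B.2 Algorithm 2

We use only one property of the trainer.

**Lemma 3.** *If $\rho\le\gamma$, then there is an $\alpha^*\in[0,2]$ such that $\alpha^*\le\mathrm{OPT}+2\rho/\gamma$ and $L_\lambda(\mathcal O(\lambda))\le\lambda_0\alpha^*$ for all $\lambda\in\Lambda$.*

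*Proof.* Let $\pi'$ give weight $\rho/\gamma$ to a mixture with margin $\gamma$, and the remaining weight to an optimal feasible mixture. Then $L_i(\pi')\le-\rho$ for $i\in[m]$, and $L_0(\pi')\le\mathrm{OPT}+\rho/\gamma$. It follows that
$$L_\lambda(\mathcal O(\lambda))\le L_\lambda(\pi')+\rho\le\lambda_0\,(L_0(\pi')+\rho).$$
Take $\alpha^*=L_0(\pi')+\rho$, and use $\rho\le\gamma\le1$. ∎

Next, we show that the half-sample equilibrium is an approximate equilibrium on the population.

**Lemma 4.** *For fixed $q$ and $b$, the quantity*
$$\mathrm{gap}=\max_{0\le i\le m}\big(L_i^q(\bar\pi)-b_i\big)-\min_{\pi\text{ routed}}\langle\bar\lambda,L^q(\pi)-b\rangle$$
*is nonnegative, and its expectation is at most $4\mathfrak R_k^+$.*

*Proof.* Taking $\pi=\bar\pi$ shows that the gap is nonnegative. Let $\nu_B$ be the value of the game (2), and let $\nu$ be its expectation over an i.i.d. block. The vectors $\ell^q(u;\pi)$ lie in $V$. By Lemma 2, the maximum in the gap therefore has expectation at most $\nu+2\mathfrak R_k^+$.

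Write $v(u,a)=\ell^q(u,a)-b$. The minimum in the gap equals $\mathbb E_u\min_{a\in\mathcal A(u)}\langle\bar\lambda,v(u,a)\rangle$. To bound it, draw $2k$ i.i.d. feature vectors, and let $B$ be a uniform $k$-subset of them. Define $\lambda^{-j}=\mathbb E_B[\lambda_B\mid j\notin B]$. Then $(\lambda^{-j},u_j)$ has the law of $\bar\lambda$ paired with a fresh point.

Let $v_j=v(u_j,a_j)$, where $a_j\in\mathcal A(u_j)$ minimizes $\langle\lambda^{-j},v(u_j,a)\rangle$. The expectation of the minimum in the gap is then the expectation of
$$\frac1{2k}\sum_{j=1}^{2k}\langle\lambda^{-j},v_j\rangle=\mathbb E_B\Big\langle\lambda_B,\frac1k\sum_{j\notin B}v_j\Big\rangle .$$
Since $\lambda_B$ is optimal in (2),
$$\nu_B=\frac1k\sum_{j\in B}\min_{a\in\mathcal A(u_j)}\langle\lambda_B,v(u_j,a)\rangle\le\Big\langle\lambda_B,\frac1k\sum_{j\in B}v_j\Big\rangle .$$
The expectation of the minimum is consequently at least
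$$\nu-\mathbb E\Big\|\frac1k\sum_{j\in B}v_j-\frac1k\sum_{j\notin B}v_j\Big\|_\infty .$$

The vectors $v_j$ do not depend on $B$, and the offsets $b$ cancel. Generate $B$ by pairing the indices at random and choosing one index from each pair with a fair coin. Applying (3) twice bounds the last expectation by $2\mathfrak R_k^+$. ∎

**Parameters.** Let $J$ be the least positive integer for which $\tau=\epsilon/(44J)$ satisfies $2^J>24K\ln K/\tau^2$. Then $J=O(\ln(K/\epsilon))$. Set
$$M=8(2K/\tau)^d,\qquad R=\Big\lceil\frac{52K\ln K}{\tau^2}+8\ln\frac4\delta\Big\rceil,\qquad \Gamma=\ln\frac{16JRM}{\delta}.$$
Each $S_j$ has $n_0=\lceil72K\Gamma/\tau^2\rceil$ examples, and $k=\lceil CK^2\Gamma/\tau^2\rceil$ for a large universal constant $C$. All ties are broken deterministically.

The list in line 3 always exists. For $\pi'\in\{\bar\pi,\theta\}$, apply Definition 3 at scale $\tau/K$, with $u$ uniform on the batch, $y$ uniform on $\mathcal Y$ and $a\sim\pi'(u)$. Then add the objective and both signs.

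**Unlabeled estimates.** Let $\mathcal E$ be the event that, in every round, the substitution in line 2 changes each $e_j(w)$ and each distance between tests by at most $\tau$. This includes unlisted tests, and therefore covers $L^q(\bar\pi)$ and $L^q(\theta)$.

The batch in line 2 is independent of the tests and of the functions $f_j$. The vectors being averaged in $e_j$ lie in $KV$. For each $y$, the contraction inequality bounds the Rademacher complexity of the functions $|w(\cdot,y)-w'(\cdot,y)|$ by $O(\mathfrak R_k^+)$. By Lemma 1 and a union bound, with probability at least $1-\delta/4$ all errors are
$$O\Big(K\sqrt{(d+\ln(JKR/\delta))/k}\Big).$$
For large enough $C$, we thus have $\Pr[\mathcal E]\ge1-\delta/4$, and also $4\mathfrak R_k^+\le\tau/2$. From here on, $e_j$ denotes the exact quantity defined in Section 4.2.

**The chain.** Let $\Psi(t)=\psi(t)^2/2+|t-\psi(t)|$ be the Huber function, so that $\Psi'=\psi$. Define
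$$F_0(f)=\mathbb E_u\ln\Big(\frac1K\sum_ye^{f(u,y)}\Big),\qquad F_j(f)=\hat{\mathbb E}_{S_j}[f+\Psi(f)]+\mathbb E_u\sum_y\Psi(f)\quad(j\ge1).$$
The derivative of $F_j$ at $f_j$ in the direction $w$ is $e_j(w)$. Along any test, this derivative is $(K+1)$-Lipschitz, so
$$F_j(f_j+tw)\le F_j(f_j)+t\,e_j(w)+Kt^2. \tag{5}$$

**Lemma 5.** *Every $f$ satisfies $F_0(f)\ge\mathbb E_{\mathcal D}f-\ln K$. For $j\ge1$, every fixed $f$, however large, and every $t>0$,*
$$\Pr[F_j(f)<\mathbb E_{\mathcal D}f-t]\le e^{-n_0t/2}.$$

*Proof.* For the first claim, keep only the term of the true label in the sum.

For the second, write $p=\psi(f)$. We have $f+\Psi(f)\ge p$ pointwise, and
$$\mathbb E_u\sum_y\Psi(f)\ge\mathbb E_{\mathcal D}\Psi(f)\ge\mathbb E_{\mathcal D}[p^2/2+f-p].$$
Hence $F_j(f)-\mathbb E_{\mathcal D}f\ge X$, where $X=\hat{\mathbb E}_{S_j}p-\mathbb E_{\mathcal D}p+\mathbb E_{\mathcal D}p^2/2$.

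Since $|p|\le1$, we have $e^{-p/2}\le1-p/2+p^2/4$. Therefore $\mathbb E_{\mathcal D}e^{-p/2}\le\exp(-\mathbb E_{\mathcal D}p/2+\mathbb E_{\mathcal D}p^2/4)$. By independence, $\mathbb Ee^{-n_0X/2}\le1$, and Markov's inequality finishes the proof. ∎

**Lemma 6.** *Outside an event of probability $\delta/2$, the following hold whenever $\mathcal E$ does. Line 4 makes at most $12K\ln K/\tau^2$ updates. In every round without an update, the computed values of $L^q(\bar\pi)$ and $L^q(\theta)$ are within $\epsilon/4$ of $L(\bar\pi)$ and $L(\theta)$ in every coordinate.*

*Proof.* Say that an update with index $j$ is *on link $j$*. At any point in the run, let $N_j$ count the updates on link $j$ so far. Put $N_{J+1}=0$ and $W=\sum_{j=1}^J2^jN_j$. Consider the potential
$$F=\sum_{j=0}^J2^jF_j(f_j),$$
which starts at zero. Every update preserves the identity $\sum_{j=0}^J2^jf_j=0$.

**Upper bound on $F$.** On $\mathcal E$, an update on link $j$ has $e_j(w)-e_{j-1}(w)>\tau$. With $t=\tau/(3K)$, inequality (5) shows that it changes $F$ by at most
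$$2^{j-1}\big(-t\tau+\tfrac32Kt^2\big)=-\frac{2^j\tau^2}{12K}.$$
Therefore
$$F\le-\frac{W\tau^2}{12K}. \tag{6}$$

**Lower bound on $F$.** Fix $j\ge1$, and condition on all data other than $S_j$. The *record* of $S_j$ lists the round, the link and the list position of the test for every update so far on links $j$ and $j+1$. It has $r_j=N_j+N_{j+1}$ entries.

The run can be replayed from this record without $S_j$. In a recorded round, make the recorded update. In any other round, ignore links $j$ and $j+1$. Since $f_j$ changes only in recorded rounds, each possible record determines one function $f_j$, independently of $S_j$.

There are at most $(2RM)^r$ records of length $r$. Apply Lemma 5 to each with $t=2r\Gamma/n_0$. Summing over $r\ge1$ and over $j$, the failure probability is at most
$$J\sum_{r\ge1}(2RMe^{-\Gamma})^r\le\delta/4 .$$
Outside this event, at all times and for all $j\ge1$,
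$$F_j(f_j)\ge\mathbb E_{\mathcal D}f_j-2r_j\Gamma/n_0 .$$
This also holds when $r_j=0$, because then $f_j=0$.

Add these inequalities with weights $2^j$, together with the bound on $F_0$ from Lemma 5. The terms $\mathbb E_{\mathcal D}f_j$ cancel, and $\sum_{j\ge1}2^jr_j\le3W/2$. Thus
$$F\ge-\ln K-\frac{3W\Gamma}{n_0}\ge-\ln K-\frac{W\tau^2}{24K}. \tag{7}$$

Together, (6) and (7) give $W\le24K\ln K/\tau^2<2^J$. There are therefore at most $W/2\le12K\ln K/\tau^2$ updates, and none is on link $J$.

**Accuracy.** It follows that $f_J=0$, so $e_J(w)=\hat{\mathbb E}_{S_J}w$. It also follows that the run coincides with the run that ignores link $J$. The latter lists at most $RM$ tests, all independent of $S_J$. By Hoeffding's inequality, they all satisfy $|\hat{\mathbb E}_{S_J}w-\mathbb E_{\mathcal D}w|\le\tau$, except with probability $2RMe^{-n_0\tau^2/2}\le\delta/4$.

In a round without an update, $|e_j(w)-e_{j-1}(w)|\le5\tau$ for every $j$ and every listed $w$. Hence $|e_0(w)-\mathbb E_{\mathcal D}w|\le(5J+1)\tau$ for listed tests.

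Any other test is within true distance $2\tau$ of a listed one, which changes each of $e_0$ and $\mathbb E_{\mathcal D}$ by at most $2\tau$. Computing $e_0$ from the batch adds a further $\tau$. The total error is at most $(5J+6)\tau\le\epsilon/4$. ∎

*Proof of Theorem 2.* Call a round *good* if its gap is at most $\tau$, and count rounds after termination as good. By Lemma 4 and Markov's inequality, each round is good with conditional probability at least $1/2$. More than $R/4$ rounds are therefore good, except with probability $e^{-R/8}\le\delta/4$. Assume this event, $\mathcal E$, and the conclusions of Lemma 6. They hold together with probability at least $1-\delta$.

**Correctness.** If line 5 fires, then $L_{\bar\lambda}(\theta)>\bar\lambda_0\alpha$ by Lemma 6, so $\alpha<\alpha^*$ by Lemma 3. Thus $\alpha\le\alpha^*+\epsilon/4$ throughout, and line 5 fires at most $9/\epsilon$ times. If line 6 returns, then $L_i(\bar\pi)-b_i\le3\epsilon/4$ for all $i$. The output is therefore an $\epsilon$-solution.

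**Termination.** Lines 4 and 5 fire at most $13K\ln K/\tau^2\le R/4$ times in total. If the algorithm never returned, then some good round would reach line 6. Since $\theta$ is a routed classifier, the exact values in that round satisfy
$$\max_i\big(L_i^q(\bar\pi)-b_i\big)\le\langle\bar\lambda,L^q(\theta)-b\rangle+\tau\le\epsilon/4+2\tau .$$
The computed maximum is then at most $\epsilon/4+3\tau\le\epsilon/2$, so line 6 returns. This is a contradiction.

**Sample size.** The algorithm uses $Jn_0$ labeled examples, at most $3kR$ unlabeled examples and at most $R$ trainer calls. Substituting $\Gamma=O(d\ln(K/\epsilon)+\ln(1/\delta))$ gives the stated bounds. ∎

### B.3 Lower Bounds

*Proof of Theorem 3.* Let $u$ be uniform on $v$ shattered points, and let $y\sim\mathrm{Bernoulli}(p_u)$. Take $\mathcal A=\{0,1\}$, $c=(y-a)/2$, $z=u$ and $\ell_0=0$. Let $\Theta$ contain all maps.

A mixture that predicts $1$ at $u$ with probability $p_u$ has margin $\kappa$. Up to a constant, every Lagrangian has the form $\mathbb E[\phi(u)(y-a)]$ for a known $\phi$. The model $a=\mathbf 1\{\phi(u)>0\}$ minimizes it for every $p$. This gives a $0$-trainer that reveals nothing about $p$.

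By shattering, a classifier that predicts $1$ with probability $\hat p_u$ has violation at least $\frac1{4v}\sum_u|p_u-\hat p_u|-\kappa$.

Choose each $p_u$ uniformly and independently from $\{\frac12-\Delta,\frac12+\Delta\}$. Changing one $p_u$ changes the law of the sample by $O(n\Delta^2/v)$ in KL divergence. Take $\Delta$ to be a small constant times $\min\{1,\sqrt{v/n}\}$. By Pinsker's inequality, the two laws are within total variation $1/2$. Hence $\mathbb E|p_u-\hat p_u|\ge\Delta/2$ for every $u$, which proves the first claim.

For the label-free version, let the features be $(u,y)$ or $(u,*)$ with equal probability. Use weights $c=y/2$ and $c=-a/2$, respectively. This halves every weighted expectation, and the same argument applies. ∎

For Theorem 4, we hide an index in such a way that any one comparison with it is easy, while finding it is hard. A *table* is a vector $\omega\in\{-1,0,1\}^N$. Its $j$th entry is *truthful* for an index $I$ if $\omega_j=\mathrm{sign}(I-j)$.

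**Lemma 7.** *Let $\beta\in(0,1)$ and $N=2^r$. There is a random pair $(I,Q)$, consisting of an index $I\in[N]$ and a distribution $Q$ on tables, with the following properties.*

1. *Under every realization, $\omega_I=0$ surely, and each entry is truthful with probability at least $1-\beta$.*
2. *No procedure guesses $I$ from $n$ independent draws from $Q$ with probability greater than $1/(1+r\beta^n/2)$.*

*Proof.* For $r=0$, take $I=1$ and the table $(0)$. For $r\ge1$, draw independent pairs $(I_1,Q_1)$ and $(I_2,Q_2)$ of depth $r-1$, one for each half of $[N]$. Choose a side $s\in\{1,2\}$ uniformly, and let $I$ be position $I_s$ of that half.

To draw a table, draw half $s$ from $Q_s$. Then toss a coin. With probability $\beta$, draw the other half from its own distribution, as a decoy. Otherwise, fill it with the truthful constant sign. Property 1 follows by induction.

Let $P_r$ be the best probability of guessing $I$. Generate the sample from $n$ draws of $Q_1$, $n$ draws of $Q_2$, the side and the $n$ coins. Reveal all the draws and coins to the guesser. Also reveal the side, unless every coin says "decoy." This information determines the sample, so it can only help.

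For $t=1,2$, let $\mu_t$ be the largest posterior probability of a value of $I_t$, given the draws from $Q_t$. These two variables are independent, with mean $P_{r-1}$. When every coin says "decoy," the side remains uniform. Using $\max(\mu_1,\mu_2)\le\mu_1+\mu_2-\mu_1\mu_2$, we obtain
$$P_r\le(1-\beta^n)P_{r-1}+\frac{\beta^n}{2}\,\mathbb E\max(\mu_1,\mu_2)\le P_{r-1}-\frac{\beta^n}2P_{r-1}^2 .$$
Thus $1/P_r\ge1/P_{r-1}+\beta^n/2$, and $P_0=1$. ∎

*Proof of Theorem 4.* Decreasing $\eta$ by at most a factor of two, assume that $1/\eta$ is an integer. Put
$$M=1+4/\eta,\qquad\beta=\eta/M,\qquad r=\lceil2\beta^{-n-1}\rceil,\qquad N=2^r.$$

A class of infinite Littlestone dimension contains arbitrarily many thresholds, by a theorem of Shelah and Hodges (see Alon et al., 2019). That is, there are $z_0,\dots,z_N\in\mathcal Z$ and $h_1,\dots,h_N\in\mathcal H$ with $h_i(z_j)=\mathbf 1\{j\ge i\}$.

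Take $\mathcal A=\{z_0,\dots,z_N\}$ and $\ell_0=0$. The features are $(g,\omega)$, where $g$ is a uniform sign, independent of $\omega\sim Q$, and $(I,Q)$ comes from Lemma 7.

**The models.** For $\phi:\{0,\dots,N\}\to[-1,1]$ and $i\in[N]$, let
$$\phi_i^+=\min_{j\ge i}\phi(j),\qquad\phi_i^-=\max_{j<i}\phi(j).$$
Both sequences are nondecreasing. Partition $[N]$ into maximal intervals on which $\lfloor\phi_i^+/\eta\rfloor$ and $\lfloor\phi_i^-/\eta\rfloor$ are both constant. Let $E_\phi$ be the set of left endpoints, so that $|E_\phi|\le M$. If $i\notin E_\phi$, then
$$\phi_i^+<\phi_{i-1}^++\eta\le\phi(i-1)+\eta\le\phi_i^-+\eta. \tag{8}$$

The model $\theta_\phi$ reads $\omega$ only on $E_\phi$. It selects indices $j_+$ and $j_-$, and predicts $z_{j_+}$ for group $+1$ and $z_{j_-}$ for group $-1$:

- **(a)** If some $j\in E_\phi$ has $\omega_j=0$ and $\phi_j^+>\phi_j^-$, it selects $j_+=j_-=0$.
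- **(b)** Otherwise, let $[s,t]$ be the last interval with $\omega_s\ge0$, or the first interval if there is none. It selects $j_+\ge t$ with $\phi(j_+)=\phi_t^+$, and $j_-<s$ with $\phi(j_-)=\phi_s^-$.

Let $\Theta$ be the finite set of maps obtained in this way. It does not depend on $(I,Q)$.

With probability at least $1-M\beta=1-\eta$, all entries that a given model reads are truthful. In that event, case (a) occurs exactly when $I\in E_\phi$ and $\phi_I^+>\phi_I^-$. In case (b), the interval $[s,t]$ contains $I$, so $j_-<I\le j_+$.

**A fair model.** Take $\phi(j)=\mathbf 1\{j\ge I\}$. Then $\phi_I^+-\phi_I^-=1$, so $I\in E_\phi$ by (8). Since $\omega_I=0$ surely, this model is always in case (a), and its disparity is zero.

**The trainer.** Up to a constant, each Lagrangian equals $\frac14\mathbb E[\phi(j_+)-\phi(j_-)]$. Here $\phi(j)\in[-1,1]$ is the signed combination of the values $h(z_j)$ specified by $\lambda$. Set $\mathcal O(\lambda)=\theta_\phi$, and let $\nu=\min\{0,\phi_I^+-\phi_I^-\}$.

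On truthful entries, every model has $\phi(j_+)-\phi(j_-)\ge\nu$. Its expected difference is therefore at least $\nu-2\eta$.

On truthful entries, $\theta_\phi$ attains $0=\nu$ in case (a). In case (b), it attains
$$\phi_t^+-\phi_s^-\le\phi_I^+-\phi_I^-+2\eta\le\nu+3\eta .$$
The last step uses (8) if $I\notin E_\phi$, and the failure of case (a) otherwise. Its expected difference is therefore at most $\nu+7\eta$. So $\mathcal O$ has error at most $9\eta/4\le3\eta$. This map does not depend on $(I,Q)$, so calls to it reveal nothing.

**The disparity.** Fix one representation $\theta_\phi$ of each model. Let $p$ be the weight that the returned mixture gives to models with $I\in E_\phi$.

Consider the signed difference between the groups' acceptance rates under $h_I$. It is at least $1-2\eta$ for a model with $I\notin E_\phi$, and at least $-\eta$ for any model. The mixture's disparity is thus at least $1-p-2\eta$.

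Now draw a model from the mixture, and then a uniform element of its set $E_\phi$. This guesses $I$ with probability at least $\mathbb Ep/M$. By Lemma 7,
$$\mathbb Ep\le\frac{2M}{r\beta^n}\le\eta .$$
The expected disparity is at least $1-3\eta$ on average over $(I,Q)$, and hence under some realization.

Finally, thresholds induce $m=O(N)$ distinct constraints, and $\ln\ln N=O(n\ln(2/\eta))$. ∎

## Appendix C One-pass Lagrangian Baseline Approach

This appendix records what standard online learning gives for mixtures. For a finite class $\mathcal F$ of real functions on a finite set, define its sequential Rademacher complexity
$$\mathfrak S_n=\sup\ \mathbb E_\sigma\max_{f\in\mathcal F}\Big|\frac1n\sum_{t=1}^n\sigma_tf(v_t)\Big|,$$
where the supremum is over points $v_t$ that may depend on $\sigma_1,\dots,\sigma_{t-1}$. We use three published facts.

1. Some online algorithm chooses distributions on $\mathcal F$ and has average regret at most $2\mathfrak S_n$ on every sequence (Rakhlin et al., 2015a).
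2. For every random process $(v_t)$, we have $\mathbb E\max_f|\frac1n\sum_t(f(v_t)-\mathbb E[f(v_t)\mid v_{<t}])|\le2\mathfrak S_n$ (Rakhlin et al., 2015b).
3. A binary class of Littlestone dimension $D$ has $\mathfrak S_n=O(\sqrt{(D+1)/n})$ (Alon et al., 2021).

**Theorem 5.** *Suppose that $\mathcal H$ has Littlestone dimension $D$, that $\rho\le\gamma$, and that $\epsilon,\delta\in(0,1/2]$. For every $\mathcal H$-problem, a mixture that is an $\epsilon$-solution can be found with probability $1-\delta$ from $O((D+\ln(1/\epsilon))/(\epsilon\delta)^2)$ examples. For $m$ arbitrary constraints, the same holds with $\ln(2m)$ in place of $D$.*

*Proof.* Fix $\alpha\in[0,3]$, let $b=(\alpha,0,\dots,0)$, and take $\mathcal F=\{\ell_i-b_i:0\le i\le m\}$.

The weights $c$ do not increase the sequential complexity of $\mathcal H$. To see this, replace them by random signs with the same means, apply Jensen's inequality, and absorb those signs into $\sigma$. The objective and the offsets add $O(n^{-1/2})$. Hence $\mathfrak S_n=O(\sqrt{(D+1)/n})$. For arbitrary constraints, Azuma's inequality gives $\mathfrak S_n=O(\sqrt{\ln(2m)/n})$ instead.

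In round $t$, let the online algorithm choose $\lambda_t$, and set $\theta_t=\mathcal O(\lambda_t)$. Draw a fresh example $x_t$, and give the algorithm the gains $\ell_i(x_t;\theta_t)-b_i$. If $\alpha\ge\alpha^*$, then its own gain has nonpositive conditional mean by Lemma 3, and conditional variance at most one. By facts 1 and 2, the uniform mixture $\pi_\alpha$ of the $\theta_t$ satisfies
$$\mathbb E\Big[\max_i\big(L_i(\pi_\alpha)-b_i\big)\Big]_+\le4\mathfrak S_n+n^{-1/2}.$$
At the stated sample size, Markov's inequality makes this maximum at most $\epsilon/4$ with probability $1-\delta/2$.

Run this procedure on the same data for every multiple $\alpha$ of $\epsilon/4$ in $[0,3]$. Audit all the outputs to accuracy $\epsilon/4$ on a fresh sample, with total failure probability $\delta/2$. This fits within the stated sample size, since the VC dimension is at most $D$.

Return the output with the least $\alpha$ whose audited maximum is at most $\epsilon/2$. The first grid point at or above $\alpha^*$ qualifies. The returned mixture therefore has violation at most $3\epsilon/4$ and objective at most $\alpha^*+\epsilon$. ∎
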